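# Occupation times for the finite buffer fluid queue: when a longer measurement period reduces the risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fraction of a measurement period during which the stationary workload of a fluid queue is below a target level, and ask whether this service level becomes less variable as the period grows. For phase-type ON-times the answer is in general negative. We introduce a class of stationary processes that is closed under independent superposition and under passage through a buffer. For input in this class, the finite-dimensional distributions of the workload decrease in supermodular order as the time lags grow, so the service level decreases in convex order with the length of the period. This covers Lévy input, M/G/∞ input, fractional Brownian input with $H\ge1/2$ and monotone finite-state Markov fluids. For bounded rates and finite buffers it extends to tree networks. For one ON-OFF source with exponential OFF-times and ON-times of finite mean we obtain an exact criterion: the supermodular property holds for all buffer sizes if and only if the autocorrelation of the source is nonincreasing. This is the case for all OFF-rates if and only if the ON-times have a concave renewal function.

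## 1 Introduction

Queues are mostly analyzed through long-run averages, while their operators are judged on a single day or week. Let $\{Q(t)\}$ be the stationary workload of a queue with buffer size $K$. For a target level $\tau$, the *occupation time* is
$$\alpha(t):=\int_0^t 1_{\{Q(s)\le\tau\}}\,ds,$$
and $\alpha(t)/t$ is the service level realized in $[0,t]$. Its mean does not depend on $t$, but its fluctuations can be large [17], and the choice of $t$ is part of a service contract [9]. Starreveld, Bekker and Mandjes [18] determined the double transform of $\alpha(\cdot)$ for the finite buffer fluid queue with phase-type ON-times; see [19] for limit theorems. Their work raises a question that a transform does not easily answer: does averaging over a longer period reduce the risk? In terms of the convex order, we ask whether
$$\frac{\alpha(t)}{t}\le_{\rm cx}\frac{\alpha(s)}{s}\qquad\text{for all }0<s\le t. \tag{1.1}$$
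If so, the variance, the expected shortfall below any target and every other convex penalty are nonincreasing in the length of the period. When $t$ is a multiple of $s$, the inequality is Jensen's. In general it fails, even for the model of [18] (Section 4).

The closest results concern the decay of dependence in Markov processes on the real line. Daley [6] showed that stochastically monotone chains have nonincreasing autocorrelation, and Kella and Mandjes [10] extended this to supermodular functions of two time points. Bäuerle and Rolski [2], Hu and Pan [7] and Miyoshi and Rolski [15] treated several time points, for processes whose time reversal is monotone as well; see [13] for a survey. Berkelmans, Cichocka and Mandjes [3] proved that Lévy-driven queues, with finite or infinite buffer, have a nonincreasing convex autocorrelation. They also showed that this can fail for Markov additive input. Another line of work compares queues with two different inputs [14]. These results do not settle (1.1) for a queue with correlated input, whose workload is not a Markov process. We know of no earlier result of this type, even for the autocorrelation, for fractional Brownian or M/G/∞ input.

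In this paper we identify a form of decay of dependence that a queue *inherits from its input*. It is a divergence inequality for the finite-dimensional distributions, and it defines a class $\mathcal D$ of stationary processes. We prove the following.

- If the net input rate is integrable and in $\mathcal D$, then the stationary workload is in $\mathcal D$, and (1.1) holds (Theorem 3.1). No Markov or renewal structure is used. For bounded rates and finite buffers the same is true at every node of a tree network (Corollary 3.3).
- For Gaussian rates, and for ON-OFF sources with exponential OFF-times, a nonincreasing autocorrelation already implies membership of $\mathcal D$. The class also contains M/G/∞ sources and monotone finite-state Markov fluids, and Lévy or fractional Brownian noise with $H\ge1/2$ may be added (Theorem 3.4).
- For the ON-OFF queue this condition is also necessary, if every way of spreading out the measurements is to reduce the risk at every buffer size (Theorem 3.5).

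The linear prototype is Wintner's theorem [20] that convolution preserves symmetric unimodality. It implies that exponential smoothing preserves a nonincreasing autocorrelation. Our argument for nonlinear systems uses the classical total positivity of the Green's function of a first-order equation [8].

Section 2 introduces the model and the class $\mathcal D$. Section 3 contains the results and their proofs, and Section 4 applies them to phase-type ON-times.

## 2 Model description and preliminaries

### 2.1 Preliminaries

All processes are real-valued, indexed by $\mathbb R$ and jointly measurable. Stationarity is meant in the strict sense; a measurable stationary process is continuous in probability. We write $Z(\mathbf t)=(Z(t_1),\dots,Z(t_n))$ and $C_n=\{\mathbf t:t_1<\dots<t_n\}$.

**Decaying dependence.** We write $V\le_{\rm cx}V'$ if $\mathbb Eg(V)\le\mathbb Eg(V')$ for all convex $g$. A function on $\mathbb R^n$ has *increasing differences* in $(z_i,z_j)$ if its increments in $z_i$ are nondecreasing in $z_j$. It is *supermodular* if this holds for all $i\ne j$.

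A stationary process $Z$ has *decaying dependence* if, for every $n$ and every bounded continuous supermodular $\varphi$, the value $\mathbb E\varphi(Z(\mathbf t))$ is nonincreasing in each gap $t_{m+1}-t_m$, the other gaps being fixed. This is the type of regularity studied in [2, 7, 15]. A map $\theta:\mathbb R\to\mathbb R$ is *expanding* if $\theta(s')-\theta(s)\ge s'-s$ whenever $s\le s'$.

**Lemma 2.1.** *Let $Z$ have decaying dependence.*

(i) *For every $\tau$, every probability measure $\mu$ on $\mathbb R$ and every expanding $\theta$,*
$$\int 1_{\{Z(\theta(s))\le\tau\}}\,\mu(ds)\le_{\rm cx}\int 1_{\{Z(s)\le\tau\}}\,\mu(ds). \tag{2.1}$$

(ii) *If $f,g$ are nondecreasing and $f(Z(0)),g(Z(0))$ are square integrable, then ${\rm Cov}(f(Z(0)),g(Z(t)))$ is nonincreasing in $t\ge0$.*

*Proof.* For convex $g$, weights $w_k\ge0$ and bounded continuous monotone $f$, the function $g(\sum_kw_kf(z_k))$ is supermodular. Letting $f$ tend pointwise to $1_{(-\infty,\tau]}$ gives (2.1) for finitely supported $\mu$. For general $\mu$, apply this to the empirical measure of an independent sample from $\mu$ and use the law of large numbers. For (ii), take $\varphi=f(z_1)g(z_2)$ and approximate $f,g$ in $L^2$ by bounded continuous nondecreasing functions. ∎

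With $\mu$ uniform on $[0,s]$ and $\theta(u)=ut/s$, (2.1) becomes (1.1). It also shows that cutting a period into pieces and moving them apart reduces the risk.

**The class $\mathcal D$.** A family $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_n)$ of bounded continuous functions on $\mathbb R^n$ is *admissible* if $\varphi_j-\varphi_i$ has increasing differences in $(z_i,z_j)$ for all $i<j$. A stationary process $Z$ belongs to $\mathcal D$ if, for every $n$ and every admissible family,
$$\operatorname{div}\mathbb E\boldsymbol\varphi(Z(\mathbf t)):=\sum_{k=1}^n\frac{\partial}{\partial t_k}\mathbb E\varphi_k(Z(\mathbf t))\le0 \tag{2.2}$$
in the sense of distributions on $C_n$.

By mollification it suffices to check (2.2) for smooth families with bounded derivatives. For these, admissibility reads $\partial_i\partial_j(\varphi_j-\varphi_i)\ge0$. If $Z\in\mathcal D$ and $|Z|\le M$, then (2.2) also holds for continuous families that are admissible on $[-M,M]^n$ only: compose them with the projection onto this cube.

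**Lemma 2.2.**

(i) *Every $Z\in\mathcal D$ has decaying dependence.*

(ii) *Constants are in $\mathcal D$, and $Z\in\mathcal D$ implies $-Z\in\mathcal D$.*

(iii) *If $Z,Z'\in\mathcal D$ are independent and $f$ is continuous and nondecreasing in both arguments, then $f(Z(\cdot),Z'(\cdot))\in\mathcal D$.*

(iv) *A stationary process is in $\mathcal D$ if its finite-dimensional distributions are limits of those of a sequence in $\mathcal D$.*

*Proof.* For (i), take $\varphi_k=0$ for $k\le m$ and $\varphi_k=\varphi$ for $k>m$. Then (2.2) says that the continuous function $\mathbb E\varphi(Z(\mathbf t))$ is nonincreasing when $t_{m+1},\dots,t_n$ move to the right together. Part (ii) is immediate, and (iv) follows by dominated convergence.

For (iii), put
$$G_k(\mathbf s,\mathbf t)=\mathbb E\varphi_k\big(f(Z(s_1),Z'(t_1)),\dots,f(Z(s_n),Z'(t_n))\big).$$
Nondecreasing changes of the individual coordinates preserve admissibility. Conditioning on one of the two processes therefore gives $\operatorname{div}_{\mathbf s}\mathbf G\le0$ and $\operatorname{div}_{\mathbf t}\mathbf G\le0$ on $C_n\times C_n$. For a mollification $\mathbf G^\varepsilon$ both inequalities hold pointwise away from the boundary, and the chain rule gives $\operatorname{div}[\mathbf G^\varepsilon(\mathbf t,\mathbf t)]\le0$ there. Since $\mathbf G$ is continuous, we may let $\varepsilon\downarrow0$. ∎

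**ON-OFF sources.** The OFF-times are exponential with rate $\lambda$. The ON-times have a distribution $B$ on $(0,\infty)$ with finite mean, and all periods are independent. In the stationary version, let $\xi(t)$ be the indicator that the source is OFF at time $t$. Put $\pi=\mathbb E\xi(0)$ and $p(t)=\mathbb P(\xi(t)=1\mid\xi(0)=1)$, so that the autocovariance of $\xi$ is $\pi(p(t)-\pi)$.

The function $p$ is positive and Lipschitz. The process $\xi$ is a regenerative phenomenon [11]: for $\mathbf t\in C_n$ and $s>0$,
$$\mathbb E\prod_{k=1}^n\xi(t_k)=\pi\prod_{k=2}^np(t_k-t_{k-1}),\qquad \int_0^\infty e^{-st}p(t)\,dt=\frac1{s+\lambda-\lambda\hat B(s)}, \tag{2.3}$$
where $\hat B$ is the Laplace-Stieltjes transform of $B$.

### 2.2 Fluid model with two reflecting barriers

The net input is
$$X(t)=\int_0^tZ(u)\,du+W(t).$$
Here the rate $Z$ is stationary with $\mathbb E|Z(0)|<\infty$. The noise $W$ is independent of $Z$ and càdlàg, with stationary increments and $W(0)=0$. It may vanish identically. We will use the following condition.

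**(A)** $Z\in\mathcal D$, and $W(\cdot)-W(\cdot-h)\in\mathcal D$ for every $h>0$.

The workload is $X$ reflected at $0$ and at $K\in(0,\infty]$. If the system is empty at time $s$, then its workload at time $t\ge s$ is [1, 12]
$$\Gamma_{s,t}(X)=\sup_{s\le u\le t}\min\Big\{X(t)-X(u),\ K+\inf_{u\le v\le t}\big(X(t)-X(v)\big)\Big\}. \tag{2.4}$$
The stationary workload is the increasing limit $Q(t)=\lim_{s\to-\infty}\Gamma_{s,t}(X)$. If $K=\infty$ we assume that $Q(0)<\infty$ almost surely.

## 3 Results

### 3.1 The finite buffer queue

**Theorem 3.1.** *Under* (A), *the stationary workload $Q$ belongs to $\mathcal D$. In particular it has decaying dependence, and* (1.1) *and* (2.1) *hold for $Q$ at every level $\tau$. If $\mathbb EQ(0)^2<\infty$, its autocovariance is nonincreasing.*

The main step concerns a reservoir with a smooth release rate $c$. Let $|Z|\le M$, and let $c:\mathbb R\to\mathbb R$ be smooth and onto, with $c'>0$. Consider the equation
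$$\dot Y(t)=Z(t)-c(Y(t)). \tag{3.1}$$
The compact interval $E=c^{-1}([-M,M])$ is invariant, and $c'\ge\gamma$ on $E$ for some $\gamma>0$. Hence solutions in $E$ approach each other exponentially fast. The solution started from $c^{-1}(0)$ at time $u_0$ therefore converges, as $u_0\to-\infty$, to a stationary solution $Y$.

**Proposition 3.2.** *If $Z\in\mathcal D$ is bounded, then $Y\in\mathcal D$.*

*Proof.* Let $\boldsymbol\varphi$ be smooth and admissible, and put $a_k=\partial_k\varphi_k$. We have to show that
$$\sum_{k=1}^n\mathbb E\Big[a_k(Y(\mathbf t))\big(Z(t_k)-c(Y(t_k))\big)\Big]\le0. \tag{3.2}$$
The left side is continuous in $\mathbf t$, so we may take the $t_k$ rational. Fix a rational $u_0<t_1$. Take a grid $u_j=u_0+j\eta$, $0\le j\le N$, with $u_N=t_n$, such that $t_k=u_{m_k}$ for integers $m_k$. Constants in $O(\cdot)$ below do not depend on $\eta$, $j$ or $z$.

∘ *We first construct an admissible family for the input.* For $z\in[-M,M]^N$, let $y(\cdot)$ solve $\dot y=z_j-c(y)$ on $(u_{j-1},u_j)$, with $y(u_0)=c^{-1}(0)$. Put
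$$F_k(z)=y(t_k),\qquad \kappa(u,t)=\exp\Big(-\int_u^tc'(y(v))\,dv\Big).$$
The linearized equation gives $0\le\partial_jy(v)\le\eta$ for all $v$, and
$$\partial_jF_k=1_{\{j\le m_k\}}\int_{u_{j-1}}^{u_j}\kappa(u,t_k)\,du. \tag{3.3}$$
Differentiating once more gives $\partial_j^2F_k=O(\eta^2)$.

Since $\kappa(u,t_k)=\kappa(u_0,t_k)/\kappa(u_0,u)$, (3.3) has the form $w_jv_k1_{\{j\le m_k\}}$ with $w_j,v_k>0$. If $i<j$ and $l<k$, then $j\le m_l$ implies both $i\le m_l$ and $j\le m_k$. Hence
$$\partial_iF_l\,\partial_jF_k-\partial_jF_l\,\partial_iF_k\ge0\qquad(i<j,\ l<k). \tag{3.4}$$

Let $z^{j,x}$ denote $z$ with its $j$-th coordinate replaced by $x$, and define
$$A_j(z)=\sum_ka_k(F(z))\,\partial_jF_k(z),\qquad \psi_j(z)=\int_0^{z_j}A_j(z^{j,x})\,dx.$$
For $i<j$ the second derivatives of $F$ cancel in
$$\partial_i\partial_j(\psi_j-\psi_i)=\partial_iA_j-\partial_jA_i=\sum_{l<k}(\partial_la_k-\partial_ka_l)(F)\,\big(\partial_iF_l\,\partial_jF_k-\partial_jF_l\,\partial_iF_k\big).$$
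In each term the first factor equals $\partial_l\partial_k(\varphi_k-\varphi_l)\ge0$, and the second is nonnegative by (3.4). So $\boldsymbol\psi$ is admissible on $[-M,M]^N$. Moreover $\partial_jA_j=O(\eta^2)$.

∘ *Next we use that $Z\in\mathcal D$.* The continuous vector field $\mathbf s\mapsto\mathbb E\boldsymbol\psi(Z(\mathbf s))$ has nonpositive divergence in the cube $\prod_j(u_{j-1},u_j)\subset C_N$. Its outward flux through the boundary is therefore nonpositive: apply the divergence theorem to a mollification on a smaller cube, and pass to the limit.

Let $s_j$ be uniform on $(u_{j-1},u_j)$, independent of each other and of $Z$. Put $\zeta=(Z(s_1),\dots,Z(s_N))$. The flux inequality reads
$$\sum_{j=1}^N\mathbb E\int_{Z(u_{j-1})}^{Z(u_j)}A_j(\zeta^{j,x})\,dx\le0.$$
Replacing $A_j(\zeta^{j,x})$ by $A_j(\zeta)$ changes the integrand by $O(\eta^2)$. Dividing by $\eta$, we obtain
$$\sum_k\mathbb E\big[a_k(F(\zeta))\,R_k\big]\le O(N\eta)\,\mathbb E|Z(\eta)-Z(0)|,\qquad R_k:=\sum_{j=1}^{m_k}\bar\kappa_j\big(Z(u_j)-Z(u_{j-1})\big). \tag{3.5}$$
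Here $\bar\kappa_j$ is the average of $\kappa(\cdot,t_k)$ over $(u_{j-1},u_j)$, evaluated at $z=\zeta$. Since $N\eta=t_n-u_0$ is fixed, the right side of (3.5) tends to $0$ with $\eta$.

∘ *Finally we let $\eta\to0$.* Summation by parts gives
$$R_k=\bar\kappa_{m_k}Z(t_k)-\bar\kappa_1Z(u_0)-\sum_{j<m_k}(\bar\kappa_{j+1}-\bar\kappa_j)Z(u_j).$$
The $\bar\kappa_j$ increase in $j$ and lie in $(0,1]$, so $|R_k|\le3M$. The derivative $\partial_u\kappa(u,t_k)=c'(y(u))\kappa(u,t_k)$ is Lipschitz in $u$, uniformly in $\eta$ and $z$. Hence
$$\bar\kappa_{j+1}-\bar\kappa_j=\eta\,c'(y(u_j))\,\kappa(u_j,t_k)+O(\eta^2).$$

The step functions with values $Z(s_j)$ and $Z(u_j)$ both converge to $Z$ in $L^1(\mathbb P\otimes du)$. Thus $y$ converges uniformly, in probability, to the solution $Y_0$ of (3.1) with $Y_0(u_0)=c^{-1}(0)$. With $\kappa_0(u)=\exp(-\int_u^{t_k}c'(Y_0(v))\,dv)$, it follows that in probability
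$$R_k\to Z(t_k)-\kappa_0(u_0)Z(u_0)-\int_{u_0}^{t_k}c'(Y_0)\,\kappa_0\,Z\,du.$$
By (3.1) the integrand is the derivative of $c(Y_0)\kappa_0$, so the integral equals $c(Y_0(t_k))$. Therefore (3.5) yields
$$\sum_k\mathbb E\Big[a_k(Y_0(\mathbf t))\big(Z(t_k)-c(Y_0(t_k))-\kappa_0(u_0)Z(u_0)\big)\Big]\le0.$$
Since $\kappa_0(u_0)\le e^{-\gamma(t_k-u_0)}$, letting $u_0\to-\infty$ proves (3.2). ∎

*Proof of Theorem 3.1.* By Lemmas 2.1 and 2.2(i) it is enough to show that $Q\in\mathcal D$. We approximate $Q$ by reservoirs.

∘ *Reductions.* By (2.4), the workload increases to the infinite buffer workload as $K\uparrow\infty$. Likewise the workload for the input $X(t)-\delta t$ increases to $Q$ as $\delta\downarrow0$. On each path there is at most one $\delta$ for which $X(t)-\delta t$ is bounded on $(-\infty,0]$. So for all but countably many $\delta$ it is almost surely unbounded there. By Lemma 2.2(iv) we may thus assume that $K<\infty$ and that $X$ is almost surely unbounded on $(-\infty,0]$.

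∘ *Bounded rates.* Let $Z_m$ be the process $Z+m(W(\cdot)-W(\cdot-1/m))$ truncated at $\pm M_m$. It belongs to $\mathcal D$ by Lemma 2.2(iii). Put $X_m(t)=\int_0^tZ_m(u)\,du$. If $M_m$ grows fast enough, the Borel-Cantelli lemma shows that, almost surely, $X_m$ equals the moving average $m\int_{t-1/m}^tX(u)\,du$ up to an additive constant and a locally uniformly vanishing error. Consequently
$$\Gamma_{s,t}(X_m)\to\Gamma_{s,t}(X)\qquad\text{if $X$ is continuous at $s$ and $t$}. \tag{3.6}$$
Indeed, for a step function without jumps at $s$ and $t$, averaging eventually just replaces each jump by a monotone piece, which does not change $\Gamma_{s,t}$. The path $X$ is a uniform limit of such step functions on $[s-1,t]$. Both averaging and $\Gamma_{s,t}$ are Lipschitz in the supremum norm, and (3.6) follows.

∘ *Smooth barriers.* Let $\varepsilon_m\downarrow0$. Choose $c_m$ as in (3.1) such that
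$$c_m(K/2)=0,\qquad |c_m|\le\varepsilon_m\text{ on }[0,K],\qquad c_m(-\varepsilon_m)\le-M_m,\qquad c_m(K+\varepsilon_m)\ge M_m.$$
Let $Y_m$ be the stationary solution of $\dot Y_m=Z_m-c_m(Y_m)$. It takes values in $[-\varepsilon_m,K+\varepsilon_m]$, and $Y_m\in\mathcal D$ by Proposition 3.2.

Let $q$ be the reflection of $X_m$ on $[0,K]$, started at time $s$ from the point of $[0,K]$ nearest to $Y_m(s)$. When $Y_m-q>\varepsilon_m$ we have $Y_m>0$ and $q<K$, so that $\dot Y_m-\dot q\le-c_m(Y_m)\le\varepsilon_m$. The case $q-Y_m>\varepsilon_m$ is symmetric. Hence
$$|Y_m(t)-q(t)|\le\varepsilon_m(1+t-s). \tag{3.7}$$

Fix $t$ and take $s=t-l$ with $l\in\mathbb N$. Almost surely $X$ is continuous at $t$ and at all these $s$. For large $l$ its oscillation on $[s,t]$ exceeds $K$, and then so does that of $X_m$ for large $m$. Reflected paths with different initial values are ordered. An increase of the input by more than $K$ drives the lowest of them to $K$, and a decrease by more than $K$ drives the highest to $0$. All of them therefore coincide at time $t$, so $q(t)=\Gamma_{s,t}(X_m)$.

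By (3.6) and (3.7), $Y_m(t)\to\Gamma_{s,t}(X)$ for every large $l$. The limit thus does not depend on $l$ and equals $Q(t)$. Lemma 2.2(iv) completes the proof. ∎

The flows that leave the buffer inherit the property too. By a *tree network* we mean finitely many fluid queues with finite buffers and constant service rates, connected without cycles. Each queue passes a fixed fraction of either its outflow or its overflow to at most one other queue.

**Corollary 3.3.** *Let $K<\infty$, $W=0$, and let $Z\in\mathcal D$ be bounded. Then the overflow rate $O=Z^+1_{\{Q=K\}}$ and the rate of unused capacity $I=Z^-1_{\{Q=0\}}$ belong to $\mathcal D$.*

*Consequently, suppose that the external inflow rates at the nodes of a tree network are independent, bounded, nonnegative members of $\mathcal D$. Then the conclusions of Theorem 3.1 hold at every node.*

*Proof.* A diagonal choice in the preceding proof gives $\delta_m\to0$, $\varepsilon_m\to0$ and $Y_m\in\mathcal D$ with
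$$\dot Y_m=Z-\delta_m-c_m(Y_m),\qquad \mathbb E|Y_m(0)-Q(0)|\le2^{-m}.$$
Almost surely, $Y_m\to Q$ boundedly and almost everywhere in time. The functions $c_m(Y_m)$ are uniformly bounded, so they converge weak-$*$ in $L^\infty(\mathbb R)$ to $Z-\dot Q=O-I$.

By the choice of $c_m$, we have $c_m(Y_m)^+-c_m(Y_m)1_{\{Q>K/2\}}\to0$ almost everywhere. Hence $c_m(Y_m)^+\to O$ and $c_m(Y_m)^-\to I$ weak-$*$. Both sequences are monotone functions of $Y_m$ and so lie in $\mathcal D$.

Proposition 3.2 with $c(y)=\beta y$ shows that the smoothing $V\mapsto\beta\int_{-\infty}^te^{-\beta(t-u)}V(u)\,du$ maps bounded members of $\mathcal D$ into $\mathcal D$. It turns weak-$*$ convergence into pointwise convergence. Letting first $m\to\infty$ and then $\beta\to\infty$ gives $O,I\in\mathcal D$.

The outflow rate of a queue with service rate $r$ is $r-I$. In a tree network the flows entering a node are independent, so the last statement follows by induction from Lemma 2.2. ∎

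### 3.2 Input processes

We now verify (A) for standard traffic models. By Lemma 2.2, independent sums of the processes below are covered as well. A Markov chain on $\{1,\dots,d\}$ with transition function $P_u$ is *monotone* if $P_u(x,\cdot)$ is stochastically nondecreasing in $x$ for every $u$.

**Theorem 3.4.** *The following stationary processes belong to $\mathcal D$:*

(a) *the ON-OFF process $\xi$ of Section 2.1, if $p$ is nonincreasing;*

(b) *a Gaussian process whose covariance function $R$ is nonincreasing on $[0,\infty)$;*

(c) *the number of customers in an M/G/∞ system, for any service-time distribution with finite mean;*

(d) *a nondecreasing function of a monotone finite-state Markov chain $J$.*

*Moreover, the condition on $W$ in* (A) *holds for every Lévy process and for fractional Brownian motion with Hurst parameter $H\ge1/2$.*

In the first three cases the divergence in (2.2) can be written as a sum over pairs $i<j$. Each term contains a mixed derivative or difference of $\varphi_j-\varphi_i$, with a nonpositive weight.

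*Proof.* ∘ *Part* (a). Let $\Delta_i$ denote the difference between the values at $z_i=1$ and $z_i=0$. Let $\xi^{ij}$ be the vector $\xi(\mathbf t)$ with the coordinates strictly between $i$ and $j$ replaced by $0$. By (2.3), $\mathbb E\varphi_k(\xi(\mathbf t))$ is locally Lipschitz, so it suffices to compute the divergence almost everywhere. We claim that for every family of functions on $\{0,1\}^n$,
$$\operatorname{div}\mathbb E\boldsymbol\varphi(\xi(\mathbf t))=\pi\sum_{i<j}p'(t_j-t_i)\,\mathbb E\big[\Delta_i\Delta_j(\varphi_j-\varphi_i)(\xi^{ij})\,\big|\,\xi(t_i)=\xi(t_j)=1\big]. \tag{3.8}$$
For an admissible family the right side is nonpositive, which proves (a).

By linearity it suffices to check (3.8) when $\varphi_k=\prod_{l\in S}z_l$ for one index $k$ and one set $S$, and all other members vanish. If $k\notin S$, both sides are zero. If $k\in S$, the inserted zeros remove every term except those of the pairs $(i,k)$ and $(k,j)$, where $i$ and $j$ are the predecessor and successor of $k$ in $S$. The right side is then
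$$\Big(\frac{p'(t_k-t_i)}{p(t_k-t_i)}-\frac{p'(t_j-t_k)}{p(t_j-t_k)}\Big)\,\mathbb E\prod_{l\in S}\xi(t_l),$$
where a term is omitted if the neighbor does not exist. By (2.3) this equals the left side.

∘ *Part* (b). For smooth $R$ we use the Gaussian differentiation formula [16]: the derivative of $\mathbb E\varphi$ with respect to the covariance of coordinates $i\ne j$ is $\mathbb E\,\partial_i\partial_j\varphi$. It gives
$$\operatorname{div}\mathbb E\boldsymbol\varphi(Z(\mathbf t))=\sum_{i<j}R'(t_j-t_i)\,\mathbb E\,\partial_i\partial_j(\varphi_j-\varphi_i)(Z(\mathbf t))\le0.$$
In general, convolve $R$ with a centered normal density. The result is a smooth covariance function, nonincreasing on $[0,\infty)$ by Wintner's theorem. Let the variance of the density tend to $0$ and use Lemma 2.2(iv).

∘ *Part* (c). First let the service times equal a constant $\ell$, so that $Z(t)$ counts the points in $(t-\ell,t]$ of a Poisson process of rate $\nu$. Again $\mathbb E\varphi_k(Z(\mathbf t))$ is locally Lipschitz, and we may assume that no $t_j-t_i$ equals $\ell$. Let $e_S$ be the indicator vector of an index set $S$, and now put $\Delta_if(z)=f(z+e_{\{i\}})-f(z)$. Let $k^-$ and $k^+$ be the smallest and largest $i$ with $|t_i-t_k|<\ell$.

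Increasing $t_k$ adds to $Z(t_k)$ the arrivals just after $t_k$, which are also counted by the indices in $(k,k^+]$. It removes the arrivals just after $t_k-\ell$, which are also counted by the indices in $[k^-,k)$. Differentiating the Poisson probabilities therefore gives
$$\frac{\partial}{\partial t_k}\mathbb E\varphi_k(Z(\mathbf t))=\nu\,\mathbb E\Big[\Delta_k\varphi_k\big(Z(\mathbf t)+e_{(k,k^+]}\big)-\Delta_k\varphi_k\big(Z(\mathbf t)+e_{[k^-,k)}\big)\Big].$$
Subtract $\Delta_k\varphi_k(Z(\mathbf t))$ from both terms and telescope outwards from $k$. Summing over $k$ yields
$$\operatorname{div}\mathbb E\boldsymbol\varphi(Z(\mathbf t))=-\nu\sum_{i<j:\ t_j-t_i<\ell}\mathbb E\,\Delta_i\Delta_j(\varphi_j-\varphi_i)\big(Z(\mathbf t)+e_{(i,j)}\big)\le0.$$
Service times with finitely many values give independent sums of such processes. The general case follows by approximating the service times from below.

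∘ *Part* (d). It suffices to show that $J\in\mathcal D$. We prove (2.2) pointwise by induction on $n$, the case $n=1$ being stationarity. By stationarity, subtracting $\varphi_n$ from every $\varphi_k$ does not change the divergence. So let $\varphi_n=0$. Then $-\varphi_i$ has increasing differences in $(z_i,z_n)$ for every $i<n$.

Fix $\mathbf t$. As in [10], quantile coupling gives a random nondecreasing map $\Psi$, independent of $J$, such that $\Psi(x)$ has law $P_{t_n-t_{n-1}}(x,\cdot)$. For $w=(z_1,\dots,z_{n-2})$ define
$$\tilde\varphi_k(w,x)=\mathbb E\varphi_k(w,x,\Psi(x))\quad(k\le n-2),$$
$$\tilde\varphi_{n-1}(w,x)=\sum_{y<x}\mathbb E\big[\varphi_{n-1}(w,y+1,\Psi(y))-\varphi_{n-1}(w,y,\Psi(y))\big].$$
This family is admissible. For pairs $i<j\le n-2$ this is clear. For $i\le n-2$, the increment of $\tilde\varphi_{n-1}-\tilde\varphi_i$ from $x$ to $x+1$ is the expectation of
$$\big[(\varphi_{n-1}-\varphi_i)(w,x+1,\Psi(x))-(\varphi_{n-1}-\varphi_i)(w,x,\Psi(x))\big]-\big[\varphi_i(w,x+1,\Psi(x+1))-\varphi_i(w,x+1,\Psi(x))\big].$$
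The first bracket is nondecreasing in $z_i$, and the second is nonincreasing in $z_i$.

For $k\le n-2$, the $k$-th terms of the divergences for $\boldsymbol\varphi$ and $\tilde{\boldsymbol\varphi}$ agree at $\mathbf t$, by the Markov property. Let $q(x,y)$ be the transition rates, and put $(w,x)=(J(t_1),\dots,J(t_{n-1}))$. Kolmogorov's equations give
$$\frac{\partial}{\partial t_{n-1}}\mathbb E\varphi_{n-1}(J(\mathbf t))=\mathbb E\sum_{y\ne x}q(x,y)\big[\varphi_{n-1}(w,y,\Psi(y))-\varphi_{n-1}(w,x,\Psi(y))\big].$$
Write the bracket as a sum of unit steps from $x$ to $y$. The map $\Psi$ is nondecreasing, and the increments of $\varphi_{n-1}$ in $z_{n-1}$ are nonincreasing in $z_n$. Hence, both for $y>x$ and for $y<x$, the mean of the bracket over $\Psi$ is at most $\tilde\varphi_{n-1}(w,y)-\tilde\varphi_{n-1}(w,x)$. The displayed derivative is thus at most the corresponding derivative for $\tilde\varphi_{n-1}$, and the induction hypothesis applies.

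∘ *The noise.* If $W$ is a Poisson process, then $W(\cdot)-W(\cdot-h)$ is of type (c). Every Lévy process is a limit, in finite-dimensional distributions, of finite linear combinations of independent Poisson processes plus a drift. So Lemma 2.2 applies.

For fractional Brownian motion with $H>1/2$, the covariance of $W(\cdot)-W(\cdot-h)$ is a positive multiple of the convolution of $|t|^{2H-2}$ with $(h-|t|)^+$. It is nonincreasing on $[0,\infty)$, so (b) applies. The case $H=1/2$ is a Lévy process. ∎

### 3.3 The ON-OFF fluid queue

Consider one ON-OFF source as in Section 2.1. The net input rate is $r_1<0$ during OFF-times and $r>0$ during ON-times, and $W=0$. Let $U=\sum_{n\ge0}B^{*n}$ be the renewal measure of the ON-times, so that $t\mapsto U([0,t])$ is their renewal function.

**Theorem 3.5.** *For fixed $\lambda$, $B$, $r_1$ and $r$, the following are equivalent:*

(i) *$p$ is nonincreasing;*

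(ii) *for every $K<\infty$, $Q$ has decaying dependence;*

(iii) *for every $K<\infty$, $Q$ satisfies* (2.1) *for all $\tau$, $\mu$ and expanding $\theta$;*

(iv) *for every $K<\infty$, the autocovariance of $Q$ is nonincreasing.*

*They hold for every $\lambda>0$ if and only if the renewal function of $B$ is concave.*

The relation between (i) and concavity is a form of a known property of completely positive Volterra kernels [5]. We include a short proof.

*Proof.* Theorems 3.1 and 3.4(a) show that (i) implies (ii). By Lemma 2.1, (ii) implies (iii) and (iv).

For the converses, let $K\downarrow0$. At a fixed time $t$ the source has almost surely been in its current state for a positive time. Hence $Q(t)/K=1-\xi(t)$ for all small $K$. The autocovariance of $Q/K$ thus tends to $\pi(p(t)-\pi)$, and (iv) implies (i). In (iii), let $0<s<t$ and take $\tau=K/2$, $\theta(u)=ut/s$ and $\mu$ uniform on $\{0,s\}$. Comparing variances gives $p(t)\le p(s)$ in the limit, so (iii) implies (i).

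Suppose that the renewal function is concave. Then $U$ consists of a unit atom at $0$ and a nonincreasing density $\rho$. With $\hat U=1/(1-\hat B)$,
$$s\hat U(s)=\rho(\infty)+s+\int_{(0,\infty)}(1-e^{-sx})\,(-d\rho(x)).$$
This is the Laplace exponent of a killed subordinator $\sigma$. Let $e_\lambda$ be an independent exponential time with rate $\lambda$. By (2.3),
$$s\int_0^\infty e^{-st}p(t)\,dt=1-\frac{\lambda}{\lambda+s\hat U(s)}=1-\mathbb Ee^{-s\sigma(e_\lambda)}.$$
Hence $p(t)=\mathbb P(\sigma(e_\lambda)>t)$, which is nonincreasing.

Conversely, by (2.3) the Laplace transform of $\lambda p$ tends to $\hat U$ as $\lambda\to\infty$. Thus $\lambda\int_0^tp(u)\,du\to U([0,t])$ at all continuity points $t>0$. If $p$ is nonincreasing for every $\lambda$, these functions are concave, and so is the renewal function. ∎

**Remark.** Every distribution with decreasing failure rate has a concave renewal function [4], but the converse is false [21]. Note also that Theorem 3.5 is not a consequence of decaying dependence of the pair (workload, source). Even for exponential ON-times, ${\rm Cov}(1-\xi(0),Q(t))$ has right derivative $r\,\mathbb P(\xi(0)=0,\,Q(0)<K)>0$ at $t=0$.

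## 4 Examples and discussion

We apply the results to the stationary version of the model of [18].

**Two phases.** Let $B$ be phase-type with two phases, initial vector $\boldsymbol\alpha_0$, phase generator $\mathbf T$ and exit vector $\mathbf b$. Write $m$ for its mean and $c_B$ for its coefficient of variation. The renewal density is $\rho(t)=\boldsymbol\alpha_0^{\rm T}\exp((\mathbf T+\mathbf b\boldsymbol\alpha_0^{\rm T})t)\,\mathbf b$. The matrix in the exponent is a nonzero $2\times2$ generator, so $\rho(t)=1/m+Ce^{-\beta t}$ with $\beta>0$.

The renewal expansion $\int_0^\infty(\rho(t)-1/m)\,dt=(c_B^2-1)/2$ determines the sign of $C$. So with a common ON-rate, the statements of Theorem 3.5 hold for every $\lambda$ exactly when $c_B\ge1$. Among the ON-time distributions used numerically in [18], the exponential and the Coxian satisfy this condition and the Erlang does not.

**Phase-dependent rates.** The Coxian fluid example of [18] has net rates $-1$, $1.8$ and $3.6$ in the OFF-state and the two phases. The chain returns to OFF at rate $9$ from the first phase and at rate $2.25$ from the second, and it cannot jump from OFF to the second phase. It is therefore monotone. By Theorems 3.1 and 3.4(d), (1.1) holds for all $\lambda$, $\tau$ and finite $K$.

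**A longer period can be riskier.** Let the ON-times be Erlang with $k$ phases and mean $1$. Take $\lambda=k$, $r_1=-k^2$, $r=1$, $K=1$ and $\tau=1/2$. As $k\to\infty$, the ON-times tend to $1$ and the OFF-times tend to $0$. Each OFF-time empties the buffer with probability at least $e^{-1/k}$. Hence the finite-dimensional distributions of $Q$ converge to those of the fractional part of $t+V$, with $V$ uniform on $[0,1]$.

For this sawtooth process $\alpha(1)=1/2$, while $\alpha(3/2)-1/2$ is uniform on $[0,1/2]$. Writing the variances as double integrals and using dominated convergence, we obtain
$${\rm Var}\,\alpha(1)\to0,\qquad {\rm Var}\,\frac{\alpha(3/2)}{3/2}\to\frac1{108}.$$
So (1.1) fails for all large $k$.

**Limitations.** The results concern stationary systems and convex penalties. They do not assert that the probability of missing a target is monotone in the length of the period. The criterion of Theorem 3.5 is necessary and sufficient for (2.1). For the special case (1.1) we have proved only that it is sufficient, and that some condition is needed.
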